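\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\seeapp}{\noindent{\it Proof:} See Appendix.\medskip}

\begin{document}
\title{Sharp Convergence Rates of Alternating Iteratively Reweighted Algorithms for Low-Rank Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{%
\begin{abstract}
Penalizing the columns of two matrix factors jointly allows a low-rank model to be fitted without knowing its rank. Giampouras, Rontogiannis and Koutroumbas introduced alternating iteratively reweighted least squares (AIRLS) algorithms of this kind for denoising, matrix completion and non-negative matrix factorization. They bounded the best stationarity measure among $K$ iterations by $O(1/K)$. We improve this to a non-asymptotic $O(1/K^2)$ bound for all three problems. The bound is uniform over bounded data, and its exponent is optimal. For denoising we determine the worst-case rate up to a factor that depends only on the number $d$ of columns. For data of unit spectral norm, and an initial cost no larger than the cost at zero, this rate is $\min\{K,q^2,1+L\}/K^2$. Here $q$ is the smaller dimension of the data matrix and $L$ measures the misalignment of the initial subspace. The upper bound needs no spectral gap and is independent of the regularization and smoothing parameters. For fixed $d$, a random initialization gives the rate $O(\log n/K^2)$ on matrices with $n$ columns, and the logarithm cannot be removed. The constants are exponential in $d^2$ for denoising and in the number of unknowns for the other two problems.
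\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Low-rank models are used throughout signal processing and machine learning. On large datasets they are usually fitted in the factored form $UV^\top$, which saves memory and avoids singular value decompositions. The price is a non-convex problem whose inner dimension must be chosen in advance.

A common remedy is to take too many columns and let a regularizer remove the surplus. In \cite{hastie}, the squared Frobenius norms of the factors serve this purpose. In \cite{grk}, Giampouras, Rontogiannis and Koutroumbas proposed a joint column-sparsity penalty, together with the AIRLS algorithms for denoising, matrix completion and non-negative matrix factorization (NMF). Related penalties appear in \cite{fan,tao,chen}. The main theoretical result of \cite{grk}, its Proposition 3, states that limit points of the iterates are stationary and that a measure $\delta_k$ of the squared step length satisfies
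\begin{equation}\label{old}
\min_{1\le k\le K}\delta_k\le \frac{f(U_1,V_1)-f^\infty}{K},
\end{equation}
where $f$ is the cost and $f^\infty$ its limiting value.

Later work offers two kinds of guarantees. Worst-case analyses of block majorization-minimization cover much more general problems, but remain at order $1/K$ in squared stationarity, up to logarithms \cite{lyu,li}. Analyses based on the Kurdyka--{\L}ojasiewicz (KL) inequality \cite{abs} give convergence of the whole sequence and faster asymptotic rates. They have been applied to column-sparse factorizations in \cite{tao,chen}, and \cite{chen} obtains linear convergence at a class of critical points under additional conditions. The constants in such rates depend on the instance and on the limit point. Even for scalar ridge-regularized factorization, the linear rate degenerates as the regularization parameter tends to zero \cite{cohen}.

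Closest in spirit to the present paper is the work of Josz \cite{josz}. For a fixed definable function, he bounds the length of bounded gradient descent trajectories uniformly over a bounded set of initial points. This gives an $o(1/K^2)$ rate for the smallest squared gradient, with an unspecified dependence on the function. For continuous gradient trajectories of polynomials there are explicit length bounds, exponential in the number of variables \cite{dk2}.

In this paper we ask what the true worst-case form of \eqref{old} is. We first obtain an $O(1/K^2)$ bound for all three algorithms, with explicit dependence on the data (Proposition \ref{p:all}). Its proof adapts Yomdin's principle that near-critical values occupy a few short intervals \cite{yomdin}. Our main result (Proposition \ref{p:main}) concerns denoising. It removes the exponential dependence on the size of the data matrix, and its constants do not involve the regularization or smoothing parameters. Matching examples (Proposition \ref{p:low}) then identify the worst-case rate for each fixed number of columns.

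Sections 2 and 3 recall the problems and the algorithms. Section 4 contains the convergence analysis and Section 5 the examples. The longer proofs are in the Appendix.

\section{Low-rank matrix factorization}
Let $Y\in\R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_q$, where $q=\min(m,n)$. Fix $d\le q$ and put $N=(m+n)d$. We write $z=(U,V)$, with $U\in\R^{m\times d}$ and $V\in\R^{n\times d}$, and denote the $i$th pair of columns by $z_i=(u_i,v_i)$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The letters $C$ and $c$ denote positive \emph{absolute} constants, which may change from line to line.

For $\lambda,\eta>0$ define
\[
\rho_i(z)=\sqrt{|z_i|^2+\eta^2},\qquad \Lambda_i(z)=\frac{\lambda}{\rho_i(z)},\qquad \Lambda(z)=\diag(\Lambda_1(z),\dots,\Lambda_d(z)).
\]
Let $\PO$ keep the entries indexed by $\Omega$ and set the others to zero. Up to the additive constant $\lambda d\eta$, the cost of \cite{grk} is
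\begin{equation}\label{cost}
f(z)=\tfrac12\|\PO(Y-UV^\top)\|_F^2+h(z),\qquad h(z)=\lambda\sum_{i=1}^d(\rho_i(z)-\eta).
\end{equation}

\noindent\textbf{Denoising.} All entries are observed and $z$ is unconstrained.

\noindent\textbf{Matrix completion.} The set $\Omega$ is arbitrary and $z$ is unconstrained.

\noindent\textbf{Low-rank NMF.} All entries are observed and $z\ge0$ entrywise.
\medskip

The identity $|z_i|^2=(\rho_i-\eta)(\rho_i+\eta)$ gives
\begin{equation}\label{basic}
h(z)\le \bar h(z):=\sum_i\Lambda_i(z)|z_i|^2\le2h(z),\qquad
\|z\|_F^2\le \frac{h(z)^2}{\lambda^2}+\frac{2\eta h(z)}{\lambda}.
\end{equation}

\section{Minimization algorithms}
The three algorithms below are those of \cite{grk}. Each passes from $z_k=(U_k,V_k)$ to $z_{k+1/2}=(U_{k+1},V_k)$ and then to $z_{k+1}$.

\subsection{Denoising and matrix completion}
With $Z(z)=UV^\top+\PO(Y-UV^\top)$, the updates are
\begin{equation}\label{alg}
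\begin{aligned}
U_{k+1}&=Z(z_k)V_k\big(V_k^\top V_k+\Lambda(z_k)\big)^{-1},\\
V_{k+1}&=Z(z_{k+1/2})^\top U_{k+1}\big(U_{k+1}^\top U_{k+1}+\Lambda(z_{k+1/2})\big)^{-1}.
\end{aligned}
\end{equation}
When all entries are observed, $Z=Y$ and this is \emph{Algorithm 1} (AIRLS). For general $\Omega$ it is \emph{Algorithm 2} (AIRLS-MC).\footnote{These are the minimizers of the surrogates in \cite{grk}. We have corrected misplaced transposes and a missing factor $\lambda$ in the algorithm boxes there.} Write $\Delta U=U_{k+1}-U_k$ and $\Delta V=V_{k+1}-V_k$. The measure in \eqref{old} is
\begin{equation}\label{delta}
\delta_k=\tfrac12\Big(\|\Delta U\,V_k^\top\|_F^2+\|\Delta U\,\Lambda(z_k)^{1/2}\|_F^2
+\|U_{k+1}\Delta V^\top\|_F^2+\|\Delta V\,\Lambda(z_{k+1/2})^{1/2}\|_F^2\Big).
\end{equation}

\subsection{Non-negative matrix factorization}
\emph{Algorithm 3} (AIRLS-NMF) starts from $z_0\ge0$ and applies a projected Newton step \cite{bertsekas} to each block in turn. Let $x$ be the vectorized block and $g$ the partial gradient. For a threshold $\tau$, let $I=\{j:x_j\le\tau,\ g_j>0\}$, and let $F$ be the complement of $I$.

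Form the block diagonal matrix that has, for each row of the factor, one copy of the $d\times d$ matrix inverted in \eqref{alg}. Let $H$ be this matrix with the off-diagonal entries in the rows and columns of $I$ set to zero. Put
\[
p=H^{-1}g,\qquad x(\alpha)=[x-\alpha p]_+,\qquad
\varphi(\alpha)=\alpha\, g_F^\top p_F+\sum_{j\in I}g_j\big(x_j-x_j(\alpha)\big).
\]
Given $\beta,\zeta\in(0,1)$, the new block is $x^+=x(\alpha)$, where $\alpha$ is the first of $1,\beta,\beta^2,\dots$ with $f(x)-f(x(\alpha))\ge\zeta\varphi(\alpha)$. The measure $\delta_k$ is now the sum, over the two blocks, of $\frac12(x-x^+)^\top H(x-x^+)+g^\top(x-x^+)$.

\begin{remark}
We assume that $\tau\ge\min\{\bar\tau,\,|x-[x-g]_+|\}$ for a fixed $\bar\tau>0$. This covers the rule of \cite{bertsekas} and the constant threshold $\bar\tau$. The formula printed in \cite{grk}, $\min\{\bar\tau,\|U_k-\nabla_Uf(z_k)\|_F^2\}$, lacks the projection in that rule. It is covered whenever it meets our inequality, in particular when it returns $\bar\tau$.
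\end{remark}

\section{Convergence analysis}
Define
\[
\Delta_k=f(z_k)-f(z_{k+1}),\qquad E=f(z_0)-f^\infty,\qquad \cN(\varepsilon)=\#\{k\ge0:\Delta_k>\varepsilon^2\}.
\]
The telescoping argument behind \eqref{old} gives $\cN(\varepsilon)\le E/\varepsilon^2$. Our aim is a bound of order $1/\varepsilon$.

We first show that a small decrease forces near-stationarity. For a pair of matrices $G$ with column pairs $G_i$, and for $\mu>0$, let
\[
\|G\|_{z,\mu}^2=\sum_{i=1}^d\frac{|G_i|^2}{\mu+\Lambda_i(z)}.
\]
This weighted norm makes the estimates for Algorithms 1 and 2 uniform in $\eta$.

\begin{lemma}\label{l:grad}
For Algorithms 1 and 2, $f(z_{k+1})\le f(z_{k+1/2})\le f(z_k)$ and $\delta_k\le\Delta_k$. The matrix $\hat R=Z(z_k)-U_{k+1}V_k^\top$ satisfies $\|\hat R\|_F^2\le2f(z_k)$. If $\mu\ge\max\{\|\hat R\|_2,\|U_{k+1}\|_2^2,\|V_k\|_2^2\}$, then
\[
\|\nabla f(z_{k+1/2})\|_{z_{k+1/2},\mu}^2\le6\delta_k .
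\]
\end{lemma}
\noindent{\it Proof:} See Appendix. The first sentence is already in \cite{grk}.

\begin{lemma}\label{l:nmf}
For Algorithm 3, let $\kappa\ge2$ be an upper bound for $N$, $\|Y\|_F$, $\|z_0\|_F$, $\lambda^{\pm1}$, $\eta^{\pm1}$, $1/\bar\tau$, $1/\beta$, $1/\zeta$ and $1/(1-\zeta)$. Then both $\delta_k$ and $\|\min(z_k,\nabla f(z_k))\|_F^2$ are at most $\kappa^C\Delta_k$, where the minimum is entrywise.
\end{lemma}
\seeapp

The next lemma shows that the cost can take few values at nearly stationary points. It is a weighted version, for the cost \eqref{cost}, of Yomdin's theorem for polynomials \cite{yomdin}.

\begin{lemma}\label{l:sard}
Let $\mu,\gamma>0$, and let $I$ be a set of coordinates of $z$. Let $G(z)$ be $\nabla f(z)$ with the coordinates in $I$ set to zero. The values of $f$ on
\[
\mathcal S(\mu,\gamma,I)=\big\{z:\ z_I=0,\ \|z\|_F^2\le\mu,\ \bar h(z)\le\mu^2,\ \|G(z)\|_{z,\mu}\le\gamma\big\}
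\]
lie in at most $C^N$ intervals, each of length at most $C^N\mu\gamma$. This holds for all $Y$, $\Omega$, $\lambda$ and $\eta$.
\end{lemma}
\seeapp

A decreasing sequence cannot take many large steps inside a short interval. To use this, let $n_\theta$ be the number of indices $k$ with $\theta^2/4<\Delta_k\le\theta^2$. Then
\begin{equation}\label{dyadic}
\cN(\varepsilon)=\sum_{j\ge1}n_{2^j\varepsilon},\qquad n_\theta=0\quad\text{if }\theta^2\ge4E.
\end{equation}

\begin{lemma}\label{l:count}
Fix $A$ intervals of length at most $\ell$. Suppose that $[f(z_{k+1}),f(z_k)]$ meets one of them for all but $A_0$ of the indices counted by $n_\theta$. Then $n_\theta\le A_0+A(4\ell/\theta^2+2)$.
\end{lemma}
\noindent{\it Proof:} The intervals $[f(z_{k+1}),f(z_k)]$ in question have disjoint interiors and lengths above $\theta^2/4$. A fixed interval of length $\ell$ contains at most $4\ell/\theta^2$ of them and meets at most two more. \hfill$\square$

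\subsection{Rates of convergence of the three algorithms}
\begin{proposition}\label{p:all}
Let $\varepsilon>0$ and $K\ge1$.

(a) For Algorithms 1 and 2, let $M$ bound $\|z_{k+1/2}\|_F$ for all $k$. By \eqref{basic}, one may take $M=f(z_0)/\lambda+\eta$. Then
\[
\cN(\varepsilon)\le C^N\,\frac{M^2+\sqrt{f(z_0)}}{\varepsilon},\qquad
\min_{1\le k\le K}\delta_k\le C^N\,\frac{M^4+f(z_0)}{K^2}.
\]

(b) For Algorithm 3, with $\kappa$ as in Lemma \ref{l:nmf},
\[
\cN(\varepsilon)\le \frac{C^N\kappa^C}{\varepsilon},\qquad \min_{1\le k\le K}\delta_k\le \frac{C^N\kappa^C}{K^2}.
\]
\end{proposition}
\seeapp

\subsection{Rate of convergence for denoising}
Proposition \ref{p:all} has two weaknesses. Its constant is exponential in $m+n$, and $M$ can be of order $1/\lambda$. For Algorithm 1 we remove both.

Let the orthonormal columns of $Q_*\in\R^{n\times d}$ be right singular vectors of $Y$ for $\sigma_1,\dots,\sigma_d$. Any choice is allowed in case of ties. Define
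\begin{equation}\label{L}
L=-\log\frac{|\det(Q_*^\top V_0)|}{\det(V_0^\top V_0)^{1/2}}\ \ge0,\qquad \nu=\min\{q,\,1+\sqrt L\},
\end{equation}
with $L=\infty$ if $Q_*^\top V_0$ is singular. Thus $e^{-L}$ is the product of the cosines of the principal angles between the ranges of $V_0$ and $Q_*$.

The weights in \eqref{alg} act on the right, so the ranges of the factors follow subspace iteration. This link is classical for alternating least squares \cite{hastie,oru}, as are gap-free estimates for the power method \cite{kw}. We need the following form of such estimates.

\begin{lemma}\label{l:sub}
Consider Algorithm 1 with $\|Y\|_2=1$, $\sigma_d>0$ and $L<\infty$. Then $U_{k+1}$ and $V_k$ have rank $d$ for all $k\ge0$. Let $s^k\in[0,1]^d$ list, in decreasing order, the singular values of $P^\top YQ$, where $P$ and $Q$ are orthonormal bases of their ranges. For every $\theta\in(0,1]$, after at most $Cd\nu/\theta$ indices are discarded, the vectors $s^k$ lie in at most $Cd\nu$ cubes of side $\theta$.
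\end{lemma}
\seeapp

At accuracy $\theta$, the algorithm therefore meets only $O(d\nu)$ different problems of size $d\times d$. It remains to handle large factors. The next lemma shows that a large, nearly stationary pair has a negligible penalty.

\begin{lemma}\label{l:bal}
Consider Algorithm 1 with $\|Y\|_2=1$, and suppose that $\Delta_k\le\theta^2$. Put $z=(U,V)=z_{k+1/2}$, $X=UV^\top$ and $R=Y-X$. Then
\[
\|X\|_2\le1,\qquad\|R\|_2\le1,\qquad 0\le\langle R,X\rangle\le d,\qquad \bar h(z)\le4d+8\theta^2.
\]
If moreover $\theta\le1$ and $\max\{\|U\|_2^2,\|V\|_2^2\}\ge4d$, then $\bar h(z)$, $\|RX^\top\|_2$ and $\|X^\top R\|_2$ are at most $Cd^{3/2}\theta$.
\end{lemma}
\seeapp

We can now state the main result.

\begin{proposition}\label{p:main}
For every $Y$, all $\lambda,\eta>0$ and every initial point, Algorithm 1 satisfies
\begin{equation}\label{maincount}
\cN(\varepsilon)\le C^{d^2}\,\frac{\nu\|Y\|_2}{\varepsilon}+Cd\log\Big(1+\frac{E}{\varepsilon^2}\Big)\qquad\text{for all }\varepsilon>0,
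\end{equation}
and
\begin{equation}\label{mainrate}
\min_{1\le k\le K}\delta_k\le C^{d^2}\,\|Y\|_2^2\,\frac{\min\{q^2,\,1+L\}}{K^2}+2E\,e^{-cK/d}\qquad\text{for all }K\ge1.
\end{equation}
\end{proposition}
\seeapp

\begin{corollary}\label{c:rand}
Let $V_0$ have i.i.d.\ centered Gaussian entries of positive variance, let $U_0$ be arbitrary, and let $0<p<1$. With probability at least $1-p$, for all $K\ge1$,
\[
\min_{1\le k\le K}\delta_k\le C^{d^2}\,\|Y\|_2^2\,\frac{\log(2n/p)}{K^2}+2E\,e^{-cK/d}.
\]
\end{corollary}
\noindent{\it Proof:} Since $L$ is scale invariant, take unit variance. By Gram--Schmidt, $|\det(Q_*^\top V_0)|$ is a product of $d$ chi-distributed variables. Each is below $t$ with probability at most $t$. The product is therefore at least $(p/(2d))^d$ with probability at least $1-p/2$. By the AM--GM and Markov inequalities, $\det(V_0^\top V_0)\le(\|V_0\|_F^2/d)^d\le(2n/p)^d$ with probability at least $1-p/2$. On both events $L\le\frac32d\log(2n/p)$. \hfill$\square$

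\begin{remark}\label{r:limit}
The proofs apply unchanged to the first $K$ iterations, with $E$ replaced by $f(z_0)-f(z_K)$ and $M$ by a bound for those iterates. The number of $k<K$ with $\Delta_k>\varepsilon^2$ is lower semicontinuous in $(Y,z_0,\eta)$ for Algorithms 1 and 2, so their bounds pass to limits. In particular, put $W=\diag(\rho_i/\lambda)^{1/2}$. The formula $(V^\top V+\Lambda)^{-1}=W(WV^\top VW+I_d)^{-1}W$ extends \eqref{alg} continuously to $\eta=0$, where zero column pairs stay zero and are omitted from \eqref{delta}. Hence Propositions \ref{p:all}(a) and \ref{p:main} also hold for the unsmoothed penalty.
\end{remark}

\section{Worst-case examples}
The examples in this section depend on the horizon $K$. They are therefore consistent with faster asymptotic convergence on each fixed instance.

\subsection{Denoising}
\begin{proposition}\label{p:low}
Let $0<\lambda\le1/16$ and $\eta>0$, and let $J,K$ be integers with $1\le J\le\sqrt K$.

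(a) For every $d$ there are a square matrix $Y$ of size $J+d$ with $\|Y\|_2=1$, and an initial point with $f(z_0)\le f(0)$ and $L\le J^2$, for which Algorithm 1 gives
\begin{equation}\label{low}
\delta_k\ge c\,J^2/K^2\qquad\text{for all }0\le k\le K.
\end{equation}

(b) Let $d=1$ and $n\ge128e^{J^2/2}$. There is an $n\times n$ matrix $Y$ with $\|Y\|_2=1$ and the following property. If $|u_0|=|v_0|=1/\sqrt2$ and the direction of $v_0$ is uniformly random, then \eqref{low} holds with probability at least $1/2$.
\end{proposition}
\seeapp

For large $n$, part (b) gives the lower bound $c\min\{K,\log n\}/K^2$. The logarithm in Corollary \ref{c:rand} is thus necessary. Part (a) determines the deterministic worst case.

\begin{corollary}
Fix $0<\lambda\le1/16$ and $\eta>0$. Let $q_0>d$ and $K\ge1$ be integers, and let $L_0\ge1$. Take the supremum below over all runs of Algorithm 1 with $\|Y\|_2=1$, $q\le q_0$, $L\le L_0$ and $f(z_0)\le f(0)$. Then
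\[
\frac{c}{d^2}\,\frac{\min\{K,q_0^2,L_0\}}{K^2}\ \le\ \sup\ \min_{1\le k\le K}\delta_k\ \le\ C^{d^2}\,\frac{\min\{K,q_0^2,L_0\}}{K^2}.
\]
\end{corollary}
\noindent{\it Proof:} The Eckart--Young theorem gives $f\ge f(0)-d/2$, so $E\le d/2$. The upper bound follows from \eqref{old}, \eqref{mainrate} and $e^{-cK/d}\le Cd^2/K^2$. For the lower bound, take $J=\lfloor\min\{\sqrt K,q_0-d,\sqrt{L_0}\}\rfloor$ and use $q_0-d\ge q_0/(d+1)$. \hfill$\square$

\subsection{Matrix completion and NMF}
\begin{remark}
The exponent in Proposition \ref{p:all} is optimal for all three algorithms. For $d=J=1$, the example in Proposition \ref{p:low}(a) has size $2\times2$, and its data and initial point are non-negative and bounded independently of $K$. Algorithm 2 with all entries observed is Algorithm 1. So is Algorithm 3 on this example when $\zeta\le1/2$. Indeed, $H$ is a multiple of the identity, the unit step is the non-negative update \eqref{alg}, and it decreases $f$ by at least $g^\top p/2=\varphi(1)/2$. The measure $\delta_k$ of Algorithm 3 is then three times \eqref{delta}.
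\end{remark}

\begin{remark}
Proposition \ref{p:main} does not extend to arbitrary sampling patterns. Take $m=n=2$, $d=1$, $Y=0$, $\Omega=\{(1,1)\}$, $\eta=1$ and $u_0=v_0=(1,\sqrt K)^\top$. At $\lambda=0$, only the first coordinates $x,y$ of $u,v$ move, according to
\[
x^+=\frac{xK}{y^2+K},\qquad y^+=\frac{yK}{(x^+)^2+K}.
\]
They stay in $[1/e,1]$ for $k\le K$, so $\delta_k\ge x^2y^4/(2y^2+2K)\ge c/K$. By continuity, for small $\lambda>0$ we have $E\le1$ and $\min_{1\le k\le K}\delta_k\ge c/K$.
\end{remark}

\section{Conclusion}
The AIRLS algorithms satisfy a uniform $O(1/K^2)$ bound in place of \eqref{old}, and the exponent cannot be improved. For denoising with a fixed number of columns, we also found the exact dependence on the matrix size and on the initial subspace. The new bounds improve on \eqref{old} once $K$ is large compared with their constants, which grow exponentially in $N$ or in $d^2$. We do not know whether these constants can be made polynomial.

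\begin{thebibliography}{99}
\bibitem{grk} P. V. Giampouras, A. A. Rontogiannis and K. D. Koutroumbas, ``Alternating iteratively reweighted minimization algorithms for low-rank matrix factorization,'' arXiv:1710.02004, 2017.
\bibitem{hastie} T. Hastie, R. Mazumder, J. D. Lee and R. Zadeh, ``Matrix completion and low-rank SVD via fast alternating least squares,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.
\bibitem{fan} J. Fan, L. Ding, Y. Chen and M. Udell, ``Factor group-sparse regularization for efficient low-rank matrix recovery,'' arXiv:1911.05774, 2019.
\bibitem{tao} T. Tao, Y. Qian and S. Pan, ``Column $\ell_{2,0}$-norm regularized factorization model of low-rank matrix recovery and its computation,'' \emph{SIAM J. Optim.}, vol.~32, 2022.
\bibitem{chen} Y. Chen, D. Sun and L. Zhang, ``Error bound and convergence guaranteed inexact PALM algorithm for low-rank matrix optimization with factorized Schatten-$q$ quasi-norm regularization,'' arXiv:2606.29973, 2026.
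\bibitem{lyu} H. Lyu and Y. Li, ``Block majorization-minimization with diminishing radius for constrained nonsmooth nonconvex optimization,'' arXiv:2012.03503.
\bibitem{li} Y. Li, L. Balzano, D. Needell and H. Lyu, ``Convergence and complexity of block majorization-minimization for constrained block-Riemannian optimization,'' arXiv:2312.10330, 2023.
\bibitem{abs} H. Attouch, J. Bolte and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol.~137, 2013.
\bibitem{cohen} J. E. Cohen and V. Leplat, ``Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models,'' arXiv:2403.18517, 2024.
\bibitem{josz} C. Josz, ``Global convergence of the gradient method for functions definable in o-minimal structures,'' \emph{Math. Program.}, vol.~202, 2023.
\bibitem{dk2} D. D'Acunto and K. Kurdyka, ``Bounding the length of gradient trajectories,'' \emph{Ann. Polon. Math.}, vol.~127, 2021.
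\bibitem{yomdin} Y. Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol.~264, 1983.
\bibitem{bertsekas} D. P. Bertsekas, ``Projected Newton methods for optimization problems with simple constraints,'' \emph{SIAM J. Control Optim.}, vol.~20, 1982.
\bibitem{oru} I. Oseledets, M. Rakhuba and A. Uschmajew, ``Alternating least squares as moving subspace correction,'' \emph{SIAM J. Numer. Anal.}, vol.~56, 2018.
\bibitem{kw} J. Kuczy\'nski and H. Wo\'zniakowski, ``Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~13, 1992.
\bibitem{milnor} J. Milnor, ``On the Betti numbers of real varieties,'' \emph{Proc. Amer. Math. Soc.}, vol.~15, 1964.
\bibitem{dk} D. D'Acunto and K. Kurdyka, ``Bounds for gradient trajectories and geodesic diameter of real algebraic sets,'' \emph{Bull. London Math. Soc.}, vol.~38, 2006.
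\end{thebibliography}

\section*{Appendix}
\subsection*{Proof of Lemma \ref{l:grad}}
Write $(U,V)=z_k$ and $U^+=U_{k+1}$. Let $\rho,\Lambda$ refer to $z_k$, and let $\rho',\Lambda'$ refer to $z_{k+1/2}$. The quadratic
\[
l(\tilde U)=\tfrac12\|Z(z_k)-\tilde UV^\top\|_F^2+\lambda\sum_i\Big(\frac{\rho_i(\tilde U,V)^2+\rho_i^2}{2\rho_i}-\eta\Big)
\]
majorizes $f(\tilde U,V)$ term by term, with equality at $\tilde U=U$. Its minimizer is $U^+$, and
\[
l(U)-l(U^+)=\tfrac12\|\Delta U\,V^\top\|_F^2+\tfrac12\|\Delta U\,\Lambda^{1/2}\|_F^2.
\]
Together with the same argument for $V$, this proves the first sentence. The sum in $l$ is non-negative, so $\frac12\|\hat R\|_F^2\le l(U^+)\le f(z_k)$.

The normal equation for $U^+$ is $\hat RV=U^+\Lambda$. Since $\hat R=\PO(Y-U^+V^\top)-\mathcal P_{\Omega^c}(\Delta U\,V^\top)$, we obtain
\[
\nabla_Uf(z_{k+1/2})=U^+(\Lambda'-\Lambda)-\mathcal P_{\Omega^c}(\Delta U\,V^\top)V.
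\]
The second update in \eqref{alg} gives
\[
\nabla_Vf(z_{k+1/2})=-\Delta V\big(U^{+\top}U^++\Lambda'\big).
\]
From $|u_i^+|\le\rho_i'$ and $|\rho_i'-\rho_i|\le|\Delta u_i|$ we get
\begin{equation}\label{weights}
|u_i^+|\,|\Lambda_i'-\Lambda_i|\le\Lambda_i|\Delta u_i|.
\end{equation}

We claim that $\Lambda_i\le2(\mu+\Lambda_i')$. This is clear if $\rho_i'\le2\rho_i$. Otherwise $|u_i^+|^2\ge\rho_i'^2-\rho_i^2>\rho_i^2\ge|v_i|^2$. The equality $\Lambda_i|u_i^+|=|\hat Rv_i|$ then gives $\Lambda_i\le\|\hat R\|_2\le\mu$, which proves the claim.

Consequently, the weighted norms of the two partial gradients are at most
\[
\sqrt2\,\|\Delta U\,\Lambda^{1/2}\|_F+\|\Delta U\,V^\top\|_F
\qquad\text{and}\qquad
\|U^+\Delta V^\top\|_F+\|\Delta V\,\Lambda'^{1/2}\|_F.
\]
By Cauchy--Schwarz, their squares sum to at most $6\delta_k$. \hfill$\square$

\subsection*{Proof of Lemma \ref{l:nmf}}
We quantify the argument of \cite{bertsekas}. Write $a\lesssim b$ for $a\le\kappa^Cb$. Consider one block update from a point with $f\le f(z_0)$. By \eqref{basic}, this point has norm $\lesssim1$.

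Up to a permutation, $H$ is a direct sum of principal submatrices of $V^\top V+\Lambda$ or of $U^\top U+\Lambda$. Hence $\|H\|_2,\|H^{-1}\|_2\lesssim1$. All trial points therefore lie in a ball of radius $\lesssim1$, on which the gradient and the Hessian of $f$ are $\lesssim1$.

Let $r=|\min(x,g)|=|x-[x-g]_+|$. For $j\in I$ we have $p_j=g_j/H_{jj}>0$ and $x_j-x_j(\alpha)=\min(x_j,\alpha p_j)$. Also $|g_F|^2+|p_F|^2\lesssim g_F^\top p_F$. Treating $F$ and $I$ separately gives, for $0<\alpha\le1$,
\begin{equation}\label{armijo}
|x-x(\alpha)|^2\lesssim\alpha\varphi(\alpha),\qquad
\alpha r^2\lesssim\varphi(\alpha),\qquad
g^\top(x-x(\alpha))\lesssim\varphi(\alpha).
\end{equation}

Next we show that $|g_F|\lesssim\tau$. This is immediate if $\tau\ge\bar\tau$. Otherwise $\tau\ge r$, and each $j\in F$ has $g_j\le0$ or $x_j>r$. In either case $\min(x_j,g_j)=g_j$, so $|g_F|\le r\le\tau$.

Thus $\alpha|p_F|\le\tau$ whenever $\alpha\le\kappa^{-C}$. Take such an $\alpha$ and $j\in F$. If $g_j>0$, then $x_j>\tau$ and the coordinate is not clipped. If $g_j\le0$, then $g_j\min(x_j,\alpha p_j)\ge\alpha g_jp_j$. It follows that $g^\top(x-x(\alpha))\ge\varphi(\alpha)$. Taylor's theorem and \eqref{armijo} now give
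\[
f(x)-f(x(\alpha))\ge(1-\kappa^C\alpha)\,\varphi(\alpha).
\]

The line search therefore stops at some $\alpha\gtrsim1$. The cost does not increase, so the argument applies inductively to every block update. By \eqref{armijo} and the acceptance rule, $r^2$, $|x-x^+|^2$ and the block's contribution to $\delta_k$ are all $\lesssim f(x)-f(x^+)$.

Finally, the residual of the $V$ block at $z_k$ differs from its residual at $z_{k+1/2}$ by $\lesssim\|\Delta U\|_F\lesssim\sqrt{\Delta_k}$. Adding the two blocks proves the lemma. \hfill$\square$

\subsection*{Proof of Lemma \ref{l:sard}}
We use two published facts. Let $\mathcal Z\subset\R^r$, $r\ge2$, be the zero set of a polynomial of degree at most $D$, where $D\ge2$.
\begin{itemize}
\item The set $\mathcal Z$ has at most $D(2D-1)^{r-1}$ connected components \cite{milnor}.
\item A component contained in a ball of radius $\varrho$ has geodesic diameter at most $C\sqrt r\,\varrho\,D(4D-5)^{r-2}$ \cite{dk}. Geodesic distance is the infimum of the lengths of paths within the component.
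\end{itemize}

Introduce variables $w,b\in\R^d$ and $t\in\R^3$, and a variable $y$ of the same shape as $z$. Replacing $\Lambda_i$ by $w_i^2$ turns $G$ into a polynomial $G(z,w)$ of degree at most three. Consider the equations
\begin{gather*}
z_I=0,\qquad w_i^4(|z_i|^2+\eta^2)=\lambda^2,\qquad b_i(\mu+w_i^2)=1,\qquad y_i=w_iz_i\qquad(1\le i\le d),\\
\mu\|z\|_F^2+t_1^2=\mu^2,\qquad \|y\|_F^2+t_2^2=\mu^2,\qquad \sum_ib_i|G_i(z,w)|^2+t_3^2=\gamma^2.
\end{gather*}
Their solution set is compact and projects onto $\mathcal S(\mu,\gamma,I)$. Summing squares expresses it as the zero set of one polynomial of degree at most $14$ in $2N+2d+3$ variables.

Use $x=\sqrt\mu\,z$ as a coordinate in place of $z$, and multiply the coordinates $(w,b,t)$ by a sufficiently small constant. This linear change preserves the degree and puts the set in a ball of radius $2\mu$. The set then has at most $C^N$ components, each of geodesic diameter at most $C^N\mu$.

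Take a rectifiable path in one component, parametrized by arc length. Along it $y_i=\pm(\lambda/\rho_i)^{1/2}z_i$ with a constant sign. Hence, almost everywhere,
\[
|\dot y_i|=\Lambda_i^{1/2}\Big|\dot z_i-\frac{z_i\langle z_i,\dot z_i\rangle}{2\rho_i^2}\Big|\ge\tfrac12\Lambda_i^{1/2}|\dot z_i|.
\]
Since $\dot z_I=0$, Cauchy--Schwarz gives
\[
|\dot f|=|\langle G,\dot z\rangle|\le\gamma\Big(\sum_i(\mu+\Lambda_i)|\dot z_i|^2\Big)^{1/2}
\le\gamma\big(\|\dot x\|_F^2+4\|\dot y\|_F^2\big)^{1/2}\le2\gamma.
\]
So $f$ varies by at most $C^N\mu\gamma$ on each component. \hfill$\square$

\subsection*{Proof of Proposition \ref{p:all}}
We may assume $E>0$.

(a) Put $\mu=M^2+\sqrt{2f(z_0)}$. If $\Delta_k\le\theta^2$, then Lemma \ref{l:grad} and \eqref{basic} give $z_{k+1/2}\in\mathcal S(\mu,\sqrt6\,\theta,\emptyset)$. By Lemmas \ref{l:sard} and \ref{l:count}, $n_\theta\le C^N(\mu/\theta+1)$. Moreover, $n_\theta=0$ unless $\theta<2\sqrt E\le2\mu$. Thus $n_\theta\le C^N\mu/\theta$ for all $\theta$, and \eqref{dyadic} gives the bound on $\cN(\varepsilon)$.

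(b) Suppose that $\Delta_k\le\theta^2$. Let $I$ be the set of coordinates at which $z_k\le\nabla f(z_k)$, and let $\hat z$ be $z_k$ with these coordinates set to zero. By Lemma \ref{l:nmf}, $\|\hat z-z_k\|_F$ and the norm of $\nabla f(z_k)$ outside $I$ are at most $\kappa^C\theta$. The derivative bounds in the proof of that lemma then give
\[
|f(\hat z)-f(z_k)|\le\kappa^C\theta,\qquad \hat z\in\mathcal S(\kappa^C,\kappa^C\theta,I).
\]
There are $2^N$ choices of $I$. Hence $f(z_k)$ lies in one of $C^N$ fixed intervals of length at most $C^N\kappa^C\theta$. Since $E\le\kappa^C$, we conclude as in (a).

In both cases, $\varepsilon^2<\min_{1\le k\le K}\Delta_k$ implies $K\le\cN(\varepsilon)$. The bounds on $\min\delta_k$ now follow from Lemmas \ref{l:grad} and \ref{l:nmf}. \hfill$\square$

\subsection*{Proof of Lemma \ref{l:sub}}
Let $Y_t=Y$ for even $t$ and $Y_t=Y^\top$ for odd $t$. Let $Q_t^*=Q_*$ for even $t$, and let $Q_t^*$ hold the corresponding left singular vectors for odd $t$. Put $\Sigma=\diag(\sigma_1,\dots,\sigma_d)$, and let $Q_0$ be an orthonormal basis of the range of $V_0$. Then
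\begin{equation}\label{power}
Q_r^{*\top}Y_{r-1}\cdots Y_0Q_0=\Sigma^r\,Q_*^\top Q_0,
\end{equation}
and the right side is invertible. We can therefore write $Y_tQ_t=Q_{t+1}S_t$ recursively, where $Q_{t+1}$ has $d$ orthonormal columns and $S_t$ is invertible.

By \eqref{alg}, $Q_{2k}$ and $Q_{2k+1}$ span the ranges of $V_k$ and $U_{k+1}$. Let $s_1(t)\ge\dots\ge s_d(t)$ be the singular values of $S_t=Q_{t+1}^\top Y_tQ_t$. Then $s^k=s(2k)$, and $s_j(t)\le\sigma_j\le1$ by interlacing.

Write $Y_{t+1}Q_{t+1}=Q_tS_t^\top+W_t$, so that $Q_t^\top W_t=0$. Then
\[
S_{t+1}^\top S_{t+1}=S_tS_t^\top+W_t^\top W_t.
\]
Each $s_j(t)$ is thus nondecreasing in $t$, and
\[
e_t:=\|W_t\|_F^2=\sum_j\big(s_j(t+1)^2-s_j(t)^2\big).
\]
Suppose that on some set of indices each integer $\lfloor s_j(t)/\theta\rfloor$ takes at most $r$ values. By monotonicity, the vector of these integers then takes at most $dr$ values, so $dr$ cubes suffice. We give two ways to achieve this, one for each term in the definition of $\nu$.

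\emph{The bound in terms of $L$.} Taking determinants in \eqref{power} gives $\prod_{t<r}|\det S_t|\ge e^{-L}(\det\Sigma)^r$. Equivalently,
\[
\sum_{t<r}\sum_j\log\frac{\sigma_j}{s_j(t)}\le L.
\]
The summands are non-negative and nonincreasing in $t$. Therefore
\[
0\le\sigma_j-s_j(t)\le\log\frac{\sigma_j}{s_j(t)}\le\frac{L}{t+1}.
\]
Discard the indices with $t+1<\sqrt L/\theta$. For the others, $\sigma_j-s_j(t)\le\sqrt L\,\theta$, so each $\lfloor s_j(t)/\theta\rfloor$ takes at most $\sqrt L+2$ values.

\emph{The bound in terms of $q$.} Let $S_tb=sa$ and $S_t^\top a=sb$, with unit vectors $a,b$. The vectors $x=Q_tb$ and $y=Q_{t+1}a$ satisfy $Y_tx=sy$ and $Y_t^\top y=sx+W_ta$. So $s$ is within $\sqrt{e_t}$ of an eigenvalue of the symmetric matrix $\left[\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right]$. Since $s\ge0$, it is within $\sqrt{e_t}$ of the set $\mathcal T=\{0,\sigma_1,\dots,\sigma_q\}$.

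Suppose that $\omega^2/4<e_t\le\omega^2$. Each interval $[s_j(t),s_j(t+1)]$ has length at most $\omega$, so it lies in the $2\omega$-neighborhood of $\mathcal T$. This neighborhood has measure at most $4\omega(q+1)$. The lengths of the $d$ intervals sum to at least $e_t/2>\omega^2/8$. For fixed $j$, the intervals belonging to different $t$ do not overlap. Hence there are at most $32d(q+1)/\omega$ such indices $t$.

Summing over $\omega=2\theta,4\theta,\dots$ shows that at most $32d(q+1)/\theta$ indices have $e_t>\theta^2$. Discard them. For the others, each $s_j(t)$ is within $\theta$ of $\mathcal T$, so $\lfloor s_j(t)/\theta\rfloor$ takes at most $3(q+1)$ values. \hfill$\square$

\subsection*{Proof of Lemma \ref{l:bal}}
Put $\Lambda^-=\Lambda(z_k)$, $\Lambda=\Lambda(z)$, $V_+=V_{k+1}$, $X_+=UV_+^\top$ and $R_+=Y-X_+$. By \eqref{alg},
\[
X=YV(V^\top V+\Lambda^-)^{-1}V^\top,\qquad X_+=U(U^\top U+\Lambda)^{-1}U^\top Y.
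\]
In each formula, $Y$ is multiplied by a symmetric matrix with spectrum in $[0,1]$. Thus $X$, $R$, $X_+$ and $R_+$ have spectral norm at most one.

The normal equations $RV=U\Lambda^-$ and $R_+^\top U=V_+\Lambda$ give
\[
RX^\top=U\Lambda^-U^\top,\qquad X_+^\top R_+=V_+\Lambda V_+^\top.
\]
Both matrices are positive semidefinite, with rank at most $d$ and norm at most one. Taking traces,
\[
0\le\langle R,X\rangle=\|U(\Lambda^-)^{1/2}\|_F^2\le d,\qquad \|V_+\Lambda^{1/2}\|_F^2\le d.
\]
Each of the four norms in \eqref{delta} is at most $\sqrt2\,\theta$. By \eqref{weights} and Cauchy--Schwarz,
\begin{equation}\label{tr}
\sum_i|u_i|^2|\Lambda_i-\Lambda_i^-|\le\sum_i|u_i|\Lambda_i^-|\Delta u_i|\le\sqrt{2d}\,\theta.
\end{equation}
Also $\|V\Lambda^{1/2}\|_F\le\sqrt d+\sqrt2\,\theta$. Hence
\[
\bar h:=\bar h(z)\le d+\sqrt{2d}\,\theta+(\sqrt d+\sqrt2\,\theta)^2\le4d+8\theta^2.
\]

Now let $\theta\le1$. We combine \eqref{tr} with $\|X-X_+\|_F\le\sqrt2\,\theta$ and $\|(V-V_+)\Lambda^{1/2}\|_F\le\sqrt2\,\theta$ to obtain
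\begin{equation}\label{sym}
\|RX^\top-U\Lambda U^\top\|_2\le C\sqrt d\,\theta,\qquad \|X^\top R-V\Lambda V^\top\|_2\le C\sqrt d\,\theta.
\end{equation}
Suppose that $T=\max\{\|U\|_2,\|V\|_2\}$ satisfies $T^2\ge4d$. Lemma \ref{l:grad} gives $\|\nabla f(z)\|_{z,T^2}\le\sqrt6\,\theta$. From here on we use only this bound, \eqref{sym}, $\|X\|_2\le1$ and $\bar h\le12d$. These facts are symmetric under transposition, so we may assume $\|V\|_2=T$.

Choose unit vectors $a,b$ with $Vb=Ta$ and $V^\top a=Tb$. Set
\[
\xi=a^\top V\Lambda V^\top a=T^2\,b^\top\Lambda b\le\bar h.
\]
Every column pair has $|z_i|^2\le2T^2$. With $\Lambda_0=\lambda/\sqrt{2T^2+\eta^2}$, this implies $\Lambda_i\ge\Lambda_0$. Since $x\mapsto x/\sqrt{x+\eta^2}$ is increasing, it also implies $\Lambda_i|z_i|^2\le2T^2\Lambda_0$. Therefore
\begin{equation}\label{hxi}
\bar h\le2dT^2\Lambda_0\le2d\,\xi.
\end{equation}

Let $G=\nabla_Uf(z)=U\Lambda-RV$, so that $T\,Ra=U\Lambda b-Gb$. By Cauchy--Schwarz,
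\[
|U\Lambda b|\le\sqrt{\bar h}\,\frac{\sqrt\xi}{T}\le\frac{\bar h}{T},\qquad
|Gb|\le\sqrt6\,\theta\Big(T^2+\frac{\xi}{T^2}\Big)^{1/2}\le4\theta T,
\]
where we used $\xi\le12d\le3T^2$ and $T^2\ge4$. Combining these bounds with \eqref{sym} and \eqref{hxi} gives
\[
\xi\le|Ra|+C\sqrt d\,\theta\le\frac{\bar h}{T^2}+C\sqrt d\,\theta\le\frac\xi2+C\sqrt d\,\theta.
\]
Thus $\xi\le C\sqrt d\,\theta$, and $\bar h\le Cd^{3/2}\theta$ by \eqref{hxi}. The bounds on $RX^\top$ and $X^\top R$ follow from \eqref{sym}. \hfill$\square$

\subsection*{Proof of Proposition \ref{p:main}}
\emph{Reductions.} By Remark \ref{r:limit}, we may increase $\sigma_1,\dots,\sigma_d$ by a common small amount while keeping the singular vectors. This makes $\sigma_d>0$ and leaves $L$ unchanged. If $L=\infty$, we may also perturb $V_0$ to make $L$ finite, because $\nu\le q$ always holds. The substitution
\[
(Y,z,\lambda,\eta)\mapsto(tY,\,t^{1/2}z,\,t^{3/2}\lambda,\,t^{1/2}\eta)
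\]
commutes with \eqref{alg} and multiplies $f$ by $t^2$. We may therefore assume $\|Y\|_2=1$, so that Lemmas \ref{l:sub} and \ref{l:bal} apply.

Let $\Delta_k\le\theta^2$, and use the notation of Lemma \ref{l:bal}. Expanding the square gives
\begin{equation}\label{value}
f(z)-f(0)=h(z)-\langle R,X\rangle-\tfrac12\|X\|_F^2.
\end{equation}

\emph{Large steps.} If $\theta>1$, then \eqref{value} lies in $[-3d/2,\,4d+8\theta^2]$. This interval has length at most $14d\theta^2$, so Lemma \ref{l:count} gives $n_\theta\le58d$.

\emph{Small steps.} Let $\theta\le1$, and discard the exceptional indices of Lemma \ref{l:sub}. Fix one of the cubes and a point $\bar s\in[0,1]^d$ in it, and consider an index $k$ with $s^k$ in this cube. Choose the bases $P,Q$ so that $S=P^\top YQ=\diag(s^k)$, and put $\bar S=\diag(\bar s)$. Then $\|S-\bar S\|_2\le\theta$. Write
\[
U=PA,\qquad V=QB,\qquad \tilde X=AB^\top,\qquad \tilde R=S-\tilde X=P^\top RQ.
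\]
We distinguish two cases.

\emph{Case 1: $\max\{\|U\|_2^2,\|V\|_2^2\}<4d$.} Let $f_S$ be the denoising cost with data $S$. The pair $\tilde z=(A,B)$ has the same column norms as $z$, and
\[
f(z)-f(0)=f_S(\tilde z)-f_S(0),\qquad \nabla f_S(\tilde z)=\big(P^\top\nabla_Uf(z),\,Q^\top\nabla_Vf(z)\big).
\]
Take $\mu=8d^2$. Then $\|\tilde z\|_F^2\le\mu$ and $\bar h(\tilde z)\le12d\le\mu^2$. By Lemma \ref{l:grad}, $\|\nabla f_S(\tilde z)\|_{\tilde z,\mu}\le\sqrt6\,\theta$.

Replacing $S$ by $\bar S$ changes the gradient by at most $\theta\|\tilde z\|_F/\sqrt\mu\le\theta$ in this norm. It changes $f_S(\tilde z)-f_S(0)$ by $|\langle S-\bar S,\tilde X\rangle|\le d\theta$. We now apply Lemma \ref{l:sard}, with $\gamma=4\theta$ and $I=\emptyset$, to the function $f_{\bar S}$ of $2d^2$ variables. It shows that $f(z)$ lies in one of $C^{d^2}$ intervals of length at most $C^{d^2}\theta$. These intervals depend on $k$ only through the cube.

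\emph{Case 2: $\max\{\|U\|_2^2,\|V\|_2^2\}\ge4d$.} By Lemma \ref{l:bal}, $h(z)$ and $\langle R,X\rangle$ are at most $Cd^{5/2}\theta$. By the same lemma, $\tilde R\tilde X^\top=P^\top RX^\top P$ and $\tilde X^\top\tilde R=Q^\top X^\top RQ$ have spectral norm at most $Cd^{3/2}\theta$. For the $d\times2d$ matrix $W=[\tilde X\ \ \tilde R]$ we have
\[
WW^\top=S^2-\tilde X\tilde R^\top-\tilde R\tilde X^\top,\qquad
W^\top W=\begin{bmatrix}\tilde X^\top\tilde X&\tilde X^\top\tilde R\\ \tilde R^\top\tilde X&\tilde R^\top\tilde R\end{bmatrix}.
\]
These two matrices have the same nonzero eigenvalues. By Weyl's inequality, applied to each of them, every eigenvalue of $\tilde X^\top\tilde X$ is within $Cd^{3/2}\theta$ of the set $\{0,\bar s_1^2,\dots,\bar s_d^2\}$. The sum of these $d$ eigenvalues is $\|X\|_F^2$. By \eqref{value}, $f(z)$ is within $Cd^{5/2}\theta$ of one of at most $(d+1)^d$ numbers, which again depend on $k$ only through the cube.

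\emph{Counting.} There are at most $Cd\nu$ cubes and at most $Cd\nu/\theta$ exceptional indices. Lemma \ref{l:count} therefore gives
\[
n_\theta\le C^{d^2}\nu/\theta\qquad(\theta\le1).
\]
In \eqref{dyadic}, the terms with $2^j\varepsilon\le1$ sum to at most $C^{d^2}\nu/\varepsilon$. Each remaining term is at most $58d$. No term is nonzero if $\varepsilon^2\ge E$. Otherwise the number of nonzero terms is at most $\lceil\log_4(E/\varepsilon^2)\rceil\le2\log(1+E/\varepsilon^2)$. This proves \eqref{maincount}.

Finally, let $0<\varepsilon^2<\min_{1\le k\le K}\delta_k$. Then $\varepsilon^2<E$ and $K\le\cN(\varepsilon)$, so one of the two terms in \eqref{maincount} is at least $K/2$. If it is the first, then $\varepsilon\le2C^{d^2}\nu\|Y\|_2/K$. If it is the second, then $2E/\varepsilon^2\ge e^{cK/d}$. Since $\nu^2\le2\min\{q^2,1+L\}$, this proves \eqref{mainrate}. \hfill$\square$

\subsection*{Proof of Proposition \ref{p:low}}
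First let $d=1$. Put $\omega=J/(2K)$, so that $J\omega\le1/2$. Let $Y$ be diagonal, with distinct eigenvalues $y_j=e^{-j\omega/2}\in[1/2,1]$ for $j=0,\dots,J$. Their multiplicities are chosen below. Let $|u_0|=|v_0|=1/\sqrt2$, and let $a_j$ be the squared norm of the projection of $v_0$ on the $j$th eigenspace. We show that \eqref{low} holds whenever
\begin{equation}\label{profile}
\max_j\,a_je^{(J-j)^2/2}\le4\min_j\,a_je^{(J-j)^2/2}.
\end{equation}

\emph{The column survives.} The vector $u_1$ depends on $u_0$ only through its norm. From $z_{1/2}$ onward, the iterates are therefore those started at $(v_0,v_0)$. By Lemma \ref{l:grad},
\[
-|u_{k+1}||v_k|\le f(z_{k+1/2})-f(0)\le f(v_0,v_0)-f(0)\le-\tfrac14+\tfrac18+\lambda\le-\tfrac1{16}.
\]
Let $\phi_k$ be the angle between $v_k$ and $v_{k+1}$. Then
\[
\delta_k\ge\tfrac12|u_{k+1}|^2|v_{k+1}-v_k|^2\ge\tfrac12|u_{k+1}|^2|v_k|^2\sin^2\phi_k\ge2^{-9}\sin^2\phi_k.
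\]

\emph{Its direction keeps moving.} The vector $v_k$ is a positive multiple of $Y^{2k}v_0$. Consider the probability distribution $\pi_j\propto a_je^{-2k\omega j}$ on $\{0,\dots,J\}$. Then
\[
\sin^2\phi_k=1-\frac{(\mathbb E_\pi y^2)^2}{\mathbb E_\pi y^4}\ge\operatorname{Var}_\pi(y^2).
\]
For $k\le K$, the number $x=J-2k\omega$ lies in $[0,J]$. By \eqref{profile}, $\pi_j$ is proportional to $e^{-(j-x)^2/2}$ up to a factor of four.

Choose $j\in\{0,\dots,J-1\}$ with $x\in[j,j+1]$. Since $\sum_{i\in\mathbb Z}e^{-(i-x)^2/2}<4$, both $\pi_j$ and $\pi_{j+1}$ are at least $e^{-1/2}/16$. Also $y_j^2-y_{j+1}^2\ge\omega e^{-J\omega}\ge\omega/2$. Hence
\[
\operatorname{Var}_\pi(y^2)\ge\pi_j\pi_{j+1}(y_j^2-y_{j+1}^2)^2\ge c\,\omega^2,
\]
which proves \eqref{low} under \eqref{profile}.

(a) Take simple eigenvalues and a positive vector $u_0=v_0$ with $a_j\propto e^{-(J-j)^2/2}$. Since $\sum_{i\ge0}e^{-i^2/2}<2$,
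\[
L=\tfrac12\log\frac{\sum_ja_j}{a_0}\le\frac{J^2}{4}+\frac{\log2}{2}\le J^2.
\]
For $d>1$, append the diagonal block $I_{d-1}$ to $Y$, and append the diagonal block $I_{d-1}/\sqrt2$ to both initial factors. The iteration decouples into blocks. The value of $L$ is unchanged, $\delta_k$ can only increase, and $f(z_0)\le f(0)$ still holds.

(b) Put $w_j=e^{(J^2-(J-j)^2)/2}$ and $w=\sum_jw_j$. Then $w_j\ge e^{j^2/2}$ and $w\le2e^{J^2/2}$, so $nw_j/w\ge64e^{j^2/2}$. Choose multiplicities $r_j$ with sum $n$ and $|r_j-nw_j/w|\le1$.

Represent the direction of $v_0$ by a standard Gaussian vector. The $a_j$ are then proportional to chi-squared variables with $r_j$ degrees of freedom. By Chebyshev's inequality, all these variables lie in their intervals $[r_j/2,3r_j/2]$, except with probability at most
\[
\sum_j\frac{8}{r_j}\le\frac{8}{63}\sum_{j\ge0}e^{-j^2/2}<\frac12.
\]
On that event \eqref{profile} holds, because $3\cdot65/63<4$. \hfill$\square$

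\end{document}
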